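# QUASIDIFFERENTIABILITY OF A CONTINUAL MAXIMUM FUNCTION AND SECTIONS OF THE SUPERDIFFERENTIAL

Claude

*Autonomous unpublished manuscript*

## PREFACE

Maximization over a continuum can destroy quasidifferentiability. This paper asks which superdifferentials prevent this. Assume that the maximizer is unique, that the Demyanov–Zabrodin derivative formula holds, and that the feasible directions form a convex cone. Then quasidifferentiability is preserved for all subdifferentials projecting into a given compact convex set of admissible levels if and only if the sections of the superdifferential at those levels, taken after adding the conjugate cone, are Minkowski summands of one convex compact set.

For polyhedral cones, the criterion is shown to hold for every finite sum of $\ell_p$-norms. This gives a class of functions closed under addition, finite maxima, smooth substitution and such continual maxima. The criterion fails for a suitably placed pyramid over any planar convex compact set that is not a polygon.

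## 1. INTRODUCTION

A function $\phi$ is quasidifferentiable at a point if its derivative there in every direction $z$ has the form
$$\max_{a\in A}(a,z)+\min_{w\in B}(w,z),$$
where the convex compacts $A=\underline\partial\phi$ and $B=\overline\partial\phi$ are called a subdifferential and a superdifferential. Quasidifferential calculus [2] has a rule for the maximum of finitely many functions. Demyanov and Zabrodin [1] studied the continual maximum
$$f(x)=\max_{y\in G(x)}\phi(x,y),\qquad x\in E_n,\quad G(x)\subset E_m .$$
Under regularity assumptions, including boundedness of the difference quotients of the maximizers, they proved [1, Theorem 2] that
$$\frac{\partial f(x_0)}{\partial g}=\sup_{y\in R(x_0)}\ \sup_{q\in\Gamma(x_0,g,y)}\frac{\partial\phi(x_0,y)}{\partial[g,q]} .\tag{1}$$
Here $R(x_0)$ is the set of maximizers, and $\Gamma(x_0,g,y)$ is the closure of the set of all $q$ with $y+\alpha q\in G(x_0+\alpha g)$ for small $\alpha>0$. They pointed out that $f$ need not be quasidifferentiable. We ask: *for which superdifferentials is $f$ quasidifferentiable whatever the subdifferential, and what is its quasidifferential?*

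Estimates for the derivative of $f$ in quasidifferentiable programming are given in [3]. The positive results known to us are sufficient conditions. A supremum of differences of convex functions is again such a difference if the same convex function is subtracted in every term; see [4,5] for the theory of these functions. The recent paper [6, Proposition 2] treats tangentially convex functions when the sum of all the subtracted functions converges. Value functions of copositive quadratic programs are differences of convex functions [7]. On the geometric side, the parallel sections of a polytope are governed by its fiber polytope [8]. Averages of sections of other bodies, including sums of discs, are studied in [9].

Theorem 2 gives a necessary and sufficient condition, and a calculus rule, when the maximizer is unique and the feasible directions form a convex cone. Theorem 3 verifies the condition for sums of norms and polyhedral cones. It thus covers
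$$\phi=u-\sum_i\|F_i\|_{p_i},\qquad 1\le p_i\le\infty,\tag{2}$$
with finitely many smooth mappings $F_i$ and an arbitrary finite convex function $u$. Theorem 4 shows that only polytopes keep the property if linear substitutions and a minimum with a linear function are also allowed.

## 2. AUXILIARY RESULTS

Let $\sigma_C$ denote the support function of a convex compact $C$. A convex compact $S$ is a *summand* of $C$ if $C=S+Z$ for some convex compact $Z$, that is, if $\sigma_C-\sigma_S$ is sublinear. Let $\Sigma$ be the unit sphere of $E_n$. For a sublinear function $c$, the number $\|c\|=\max_\Sigma|c|$ is its Lipschitz constant.

Let $n\ge2$ and let $p$ be a difference of sublinear functions. Its distributional Hessian is a matrix-valued measure, which is positive semidefinite exactly when $p$ is convex [10]. By homogeneity this measure has no atom at the origin, and in polar coordinates it equals $t^{n-2}dt\otimes H_p$, where $H_p$ is a matrix-valued measure on $\Sigma$. We shall use three consequences.

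- $H_p$ depends linearly on $p$ and vanishes on open sets where $p$ is locally linear.
- $p$ is sublinear if and only if $H_p\ge0$, and then $\operatorname{tr}H_p(\Sigma)\le\text{const}\cdot\|p\|$.
- For a fixed measure $\nu$, the inequality $H_c\ge\nu$ is preserved when sublinear functions $c$ converge uniformly on $\Sigma$.

Consider a nonempty family $\mathcal V$ of sublinear functions on $E_n$ with a common Lipschitz constant $L$, and the functions
$$h(g)=\sup_i\,[(a_i,g)-V_i(g)],\qquad V_i\in\mathcal V,\quad \sup_i\|a_i\|<\infty,\tag{3}$$
where $i$ runs over any nonempty set.

**Theorem 1.** *Every function (3) is a difference of sublinear functions if and only if there is a sublinear function $c$ such that $c-V$ is sublinear for all $V\in\mathcal V$.*

*Proof.* If $c$ exists, then $h+c$ is a supremum of sublinear functions, and so is sublinear. For the converse we may assume $n\ge2$, since $c(g)=L|g|$ works for $n=1$.

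A *pattern* is a finite collection of pairs $(\Delta_j,V_j)$, with disjoint Borel sets $\Delta_j\subset\Sigma$ and $V_j\in\mathcal V$. A sublinear function $c$ *covers* the pattern if $H_c\ge H_{V_j}$ on $\Delta_j$ for each $j$. For example, $\sum V_j$ covers it. The *cost* of a pattern is the least norm of a covering function. Let $\Theta(\Omega)$ be the supremum of the costs of patterns whose sets lie in the Borel set $\Omega$.

This supremum may be taken over patterns with compact sets. Indeed, exhaust each $\Delta_j$ by increasing compact sets, up to an $H_{V_j}$-null set, and take a convergent subsequence of the covering functions. By adding covering functions we also get
$$\Theta(\Omega_1\cup\Omega_2)\le\Theta(\Omega_1)+\Theta(\Omega_2).$$
Finally, $\Theta(\{g\})<\infty$ for each $g$. To see this, note that the matrices $H_V(\{g\})$ are bounded and positive semidefinite. Choose finitely many whose ranges span all the ranges. A multiple of their sum then majorizes all of them.

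*Step 1.* Let $V\in\mathcal V$ and $\Delta\subset U\subset\Sigma$, with $\Delta$ nonempty and compact and $U$ open. We construct a function $P(g)=\max_j(a_j,g)$, with finitely many vectors $\|a_j\|\le L+2$, such that
$$P-V>1\ \text{ on }\Delta,\qquad P-V<1\ \text{ on }\Sigma\setminus U,\tag{4}$$
and such that $H_V$ vanishes on all the great spheres $(a_j-a_{j'},g)=0$, $j\ne j'$.

Choose $\eta\in(0,1/2)$ so that $(1+\eta)(e,g)<1$ for all $e\in\Delta$ and $g\in\Sigma\setminus U$. For $e\in\Delta$ take a subgradient $s$ of $V$ at $e$, and put $a=s+(1+\eta)e$. Then
$$(a,g)-V(g)\le(1+\eta)(e,g),$$
with equality at $g=e$. By compactness, finitely many such vectors give (4), and (4) survives small perturbations of them. By Fubini's theorem, $H_V$ vanishes on the great sphere $(d,g)=0$ for almost every $d\in E_n$. Hence almost every small perturbation has the last property as well.

*Step 2.* We show that $\Theta(\Sigma)<\infty$. Otherwise, subadditivity and compactness give a point $g_0$ with $\Theta(\Omega)=\infty$ for every neighborhood $\Omega$ of $g_0$. Then also $\Theta(\Omega\setminus\{g_0\})=\infty$.

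For $k=1,2,\dots$ choose a pattern of cost greater than $k$, with compact sets, in a punctured neighborhood of $g_0$. Surround its sets by disjoint open sets whose closures lie in that punctured neighborhood. Take the next neighborhood so small that it misses all the open sets already chosen. Enumerate all the resulting triples as $(\Delta_i,V_i,U_i)$, take $P_i$ from Step 1, and put
$$h(g)=\max\Big\{\|g\|,\ \sup_i\,[P_i(g)-V_i(g)]\Big\}.$$
This function has the form (3), because $\|g\|=(\|g\|+V_1(g))-V_1(g)$ and the function in parentheses is sublinear. By hypothesis, $h=p-c$ with $p$ and $c$ sublinear.

The sets $U_i$ are disjoint, so (4) gives $h=P_i-V_i$ near $\Delta_i$. There
$$H_c=H_p+H_{V_i}-H_{P_i}.$$
Off the great spheres of Step 1 we have $H_{P_i}=0$, and on them $H_{V_i}=0\le H_c$. Thus $H_c\ge H_{V_i}$ on $\Delta_i$ for every $i$. So $c$ covers patterns of arbitrarily large cost, which is impossible.

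*Step 3.* Take $V_1,\dots,V_J\in\mathcal V$. Let $M_j(g)\ge0$ be a Borel density of $H_{V_j}$ with respect to $\sum_j\operatorname{tr}H_{V_j}$. We claim that for each $g$ there are indices $j_1,\dots,j_n$ with
$$M_j(g)\le n\sum_{l=1}^nM_{j_l}(g)\qquad\forall j.\tag{5}$$
We use Auerbach's maximal-volume argument. Let $Y$ be the union of the images of the unit ball under the matrices $M_j(g)^{1/2}$, and let $r$ be the dimension of its span. Choose $v_1,\dots,v_r\in Y$ spanning a parallelepiped of maximal volume, with $v_l$ in the image numbered $j_l$. By Cramer's rule, every $v\in Y$ is a combination of the $v_l$ with coefficients in $[-1,1]$. Hence $(v,\xi)^2\le n\sum_l(v_l,\xi)^2$ for all $\xi$. This gives (5), with the remaining $n-r$ indices arbitrary.

Taking the lexicographically first tuple satisfying (5) makes the functions $j_l(g)$ Borel. For each $l$, the pairs $(\{g\mid j_l(g)=j\},V_j)$ form a pattern, which is covered by some $c_l$ with $\|c_l\|\le\Theta(\Sigma)$. Put $c=n\sum_lc_l$. By (5), all the functions $c-V_j$ are sublinear.

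The bound $\|c\|\le n^2\Theta(\Sigma)$ does not depend on the finite subfamily. The sublinear functions satisfying this bound form a compact set, and each requirement "$c-V$ is sublinear" is closed. Hence one $c$ serves the whole family. ∎

## 3. GENERAL CASE

Return to the function $f$, and impose the following two conditions.

**Condition I.** The set $R(x_0)$ consists of one point $y_0$, the function $\phi$ has a quasidifferential $[A,B]$ at $[x_0,y_0]$, and (1) holds with a finite value for each $g$.

**Condition II.** There is a closed convex cone $T\subset E_{n+m}$ such that for every direction $g$
$$\Gamma(x_0,g,y_0)=T(g)\equiv\{q\mid[g,q]\in T\}\neq\emptyset .$$

Condition II holds if $G$ is a fixed closed convex set. It holds with a polyhedral cone $T$ if $G$ has a convex polyhedral graph and nonempty values near $x_0$.

Put $v(z)=-\min_{w\in B}(w,z)$ and
$$V_b(g)=\inf_{q\in T(g)}\,[v(g,q)-(b,q)],\qquad b\in E_m .$$
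Interchanging two suprema turns (1) into
$$\frac{\partial f(x_0)}{\partial g}=h_A(g)\equiv\sup_{[a,b]\in A}\,[(a,g)-V_b(g)].\tag{6}$$
Let $T^*=\{w\mid(w,z)\ge0\ \ \forall z\in T\}$. Introduce the sections and the set of admissible levels
$$S(b)=\{w\in E_n\mid[w,-b]\in B+T^*\},\qquad D=\{b\mid S(b)\ne\emptyset\}.$$

**Lemma 1.** *If $b\notin D$, then $V_b\equiv-\infty$. If $b\in D$, then $S(b)$ is a convex compact and*
$$V_b(g)=-\min_{w\in S(b)}(w,g),\qquad\|V_b\|\le\text{const}\cdot(1+\|b\|).$$

*Proof.* Choose a point of $T(g)$ for each signed coordinate vector $g$. Their nonnegative combinations show that every $T(g)$ contains a point of norm at most $\text{const}\cdot\|g\|$. Hence $V_b(g)\le\text{const}\cdot(1+\|b\|)\|g\|$. Being convex and positively homogeneous, $V_b$ is either identically $-\infty$ or finite and sublinear.

The function $-(w,\cdot)$ is a minorant of $V_b$ exactly when
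$$([w,-b],z)\ge\min_{w'\in B}(w',z)\qquad\forall z\in T .$$
By separation from the closed convex set $B+T^*$, this means that $w\in S(b)$. ∎

Let $\pi$ be the projection onto $E_m$. Since (6) is finite, $\pi A\subset D$. This is the usual necessary condition for a maximum [2]. The next lemma shows that there is no other restriction on $A$.

**Lemma 2.** *Let $A$ be a convex compact with $\pi A\subset D$. Put*
$$\Phi=\sigma_A-v,\qquad\phi(x,y)=\Phi(x,y)-\|y\|^2,\qquad G(x)=\{y\in T(x)\mid\|y\|\le1\}.$$
*Then Conditions I and II hold at $x_0=0$, $y_0=0$ with the given $A$, $B$, $T$. If $\pi A\subset\operatorname{int}D$, then all the hypotheses of [1, Theorem 2] hold too, and the term $\|y\|^2$ may be omitted.*

*Proof.* On $T(0)$ we have $\Phi(0,\cdot)\le h_A(0)=0$, so $R(0)=\{0\}$. Clearly $\Gamma(0,g,0)=T(g)$. As $\alpha\to+0$, the quantity
$$\frac{f(\alpha g)}\alpha=\max\{\Phi(g,q)-\alpha\|q\|^2\mid q\in T(g),\ \|q\|\le1/\alpha\}$$
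increases to $h_A(g)$. This proves the first assertion.

The function $\phi$ is locally Lipschitzian. The mapping $G$ has a closed convex graph and jointly bounded nonempty values near $0$, so it is continuous at $0$. If $y\in G(0)$ and $y_k\in G(\alpha_kg)$, then $(y_k-y)/\alpha_k\in\Gamma(0,g,y)$ by convexity. This is the first-order approximation required in [1].

Suppose that $\pi A\subset\operatorname{int}D$. For some $\eta>0$, Lemma 1 can be applied to all $b$ within distance $\eta$ of $\pi A$. It gives
$$\Phi(x,y)+\eta\|y\|\le\text{const}\cdot\|x\|\qquad\forall y\in T(x).$$
For small $x$, every maximizer satisfies $\Phi(x,y)\ge f(x)\ge-\text{const}\cdot\|x\|$. Thus $\|y\|\le\text{const}\cdot\|x\|$, with or without the term $\|y\|^2$. This is the remaining hypothesis of [1]. ∎

Fix $B$, $T$ and a convex compact $K\subset D$. When $T=E_{n+m}$ one may take $K=D=-\pi B$, which places no restriction on $A$.

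**Theorem 2.** *The following statements are equivalent.*

(i) *The function $f$ is quasidifferentiable at $x_0$ in every problem that satisfies Conditions I and II with the given $B$, $T$ and with $\pi A\subset K$.*

(ii) *The sections $S(b)$, $b\in K$, are summands of one convex compact $C$.*

*If $C=S(b)+Z(b)$ for $b\in K$, with $Z(b)$ convex and compact, then in every such problem one can take*
$$\underline\partial f(x_0)=\operatorname{cl\,co}\bigcup_{[a,b]\in A}\big(a-Z(b)\big),\qquad\overline\partial f(x_0)=C.\tag{7}$$

*Proof.* Under (ii), Lemma 1 gives
$$-V_b(g)=\min_{w\in C}(w,g)+\max_{w\in-Z(b)}(w,g).$$
Substitution in (6) proves (7), and hence (i).

Assume (i). Take any bounded family of pairs $[a_i,b_i]$ with $b_i\in K$, and let $A$ be its closed convex hull. Then $\pi A\subset K$ and $\sigma_A(g,q)=\sup_i[(a_i,g)+(b_i,q)]$. Therefore
$$h_A(g)=\sup_i\,[(a_i,g)-V_{b_i}(g)].$$
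By Lemma 2 and (i), this is a difference of sublinear functions. Theorem 1, applied to $\{V_b\mid b\in K\}$, gives a sublinear function $c$ with all $c-V_b$ sublinear. Writing $c=\sigma_{-C}$ yields (ii). ∎

*Remark 1.* The criterion concerns all subdifferentials at once. When it fails, an individual $A$ may still give a quasidifferentiable $f$, as a one-point set $A$ always does.

*Remark 2.* Sufficiency does not require a unique maximizer. Suppose that (1) holds with finite values, and that at each maximizer $\phi$ is quasidifferentiable and Condition II holds. Suppose also that one set $C$ satisfies (ii), with $K=\pi A$, at all the maximizers. Then (7) holds with the union extended over $R(x_0)$. For finite $R(x_0)$, one can add the sets $C$ belonging to the separate maximizers.

*Remark 3.* Let $n=2$. The *length measure* of a planar convex compact assigns to a set of directions the length of the part of the boundary with outward normals in that set. It is additive under Minkowski addition, and every finite measure on the circle with barycenter $0$ is a length measure. One set is a summand of another exactly when its length measure is majorized by that of the other [11, Section 8.3]. A majorizing measure can always be symmetrized. Hence (ii) says that *the length measures of the sections $S(b)$, $b\in K$, have a common finite majorant*.

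## 4. CASE OF A SUM OF NORMS

Let $\mathcal N$ be the class of convex compacts $B$, in spaces of all dimensions, for which
$$\sum_i\|\Lambda_iz\|_{p_i}-\sigma_B(z)$$
is convex for some finite family of linear maps $\Lambda_i$ and exponents $1\le p_i\le\infty$. This class is closed under sums, affine images and passage to summands. It contains all ellipsoids. It also contains all polytopes, since a polytope $B$ is a summand of $B-B$, which is a linear image of an $\ell_1$-ball.

For a finite set $\mathcal L$ of nonzero linear forms and $0<\varepsilon\le1$, put
$$W_\varepsilon(\mathcal L;z)=\sum_{\ell,\ell'\in\mathcal L}\big(|\ell(z)|^{1+\varepsilon}+|\ell'(z)|^{1+\varepsilon}\big)^{1/(1+\varepsilon)} .$$
This is the support function of a symmetric set in $\mathcal N$. Put
$$\rho_\varepsilon(s,t)=\rho_\varepsilon(t,s)=s\,(s/t)^\varepsilon\qquad(0<s\le t).$$
Call a direction $e$ *admissible* at $z$ if every form of $\mathcal L$ that vanishes at $z$ also vanishes at $e$. For such $e$ define
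$$Q_\varepsilon(\mathcal L;z,e)=\sum_{\ell(z)\ell'(z)\ne0}\rho_\varepsilon\big(|\ell(z)|,|\ell'(z)|\big)\left(\frac{\ell(e)}{\ell(z)}-\frac{\ell'(e)}{\ell'(z)}\right)^2 .$$

If $1<p<\infty$ and $x$ has nonzero coordinates, differentiation gives
$$\frac{d^2}{d\alpha^2}\|x+\alpha e\|_p\Big|_{\alpha=0}=(p-1)\|x\|_p^{1-2p}\sum_{i<j}|x_ix_j|^p\left(\frac{e_i}{x_i}-\frac{e_j}{x_j}\right)^2.\tag{8}$$
For admissible $e$, the function $W_\varepsilon(\mathcal L;z+\alpha e)$ is smooth near $\alpha=0$, and the terms containing a form that vanishes at $z$ are affine there. So (8) implies
$$\frac\varepsilon4\,Q_\varepsilon(\mathcal L;z,e)\le\frac{d^2}{d\alpha^2}W_\varepsilon(\mathcal L;z+\alpha e)\Big|_{\alpha=0}\le\varepsilon\,Q_\varepsilon(\mathcal L;z,e).\tag{9}$$

**Lemma 3.** *Let $\mathcal M$ be a nonempty finite set of nonzero linear forms, and let $V$ be sublinear with $\|V\|\le L$. Suppose that*
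$$\limsup_{\alpha\to0}\ \alpha^{-2}\,[V(g+\alpha d)+V(g-\alpha d)-2V(g)]\le\lambda_0\,Q_\varepsilon(\mathcal M;g,d)$$
*for all $d$ and all $g$ at which no form of $\mathcal M$ vanishes. Then $\lambda W_\varepsilon(\mathcal M;\cdot)-V$ is convex for*
$$\lambda=\max\Big\{4\lambda_0/\varepsilon,\ L\big/\min_{k\in\mathcal M}\|k\|\Big\}.$$

*Proof.* Fix $d$ with $k(d)\ne0$ for all $k\in\mathcal M$. Almost every line parallel to $d$ meets each hyperplane $k=0$ at a point where the restriction of $V$ to that hyperplane is differentiable. Consider such a line.

Between the crossing points, $\lambda W_\varepsilon-V$ has a nonnegative lower second symmetric derivative, by (9). By Schwarz's theorem it is convex there.

At a crossing point with $k=0$, the subdifferential of $V$ is a segment orthogonal to the hyperplane, of length at most $2L$. The derivative of $V$ along the line therefore jumps by at most $2L|k(d)|/\|k\|$. The derivative of $W_\varepsilon$ jumps by at least $2|k(d)|$, because of the term $\ell=\ell'=k$. So $\lambda W_\varepsilon-V$ is convex on the whole line. These lines are dense among all lines, and continuity completes the proof. ∎

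It follows that for every $B\in\mathcal N$ there are $\mathcal L$, $\varepsilon$ and $\lambda$ such that
$$\lambda W_\varepsilon(\mathcal L;\cdot)-\sigma_B\ \text{ is convex.}\tag{10}$$
Indeed, apply Lemma 3 to $\sum_i\|\Lambda_iz\|_{p_i}$. Include in $\mathcal L$ all nonzero forms among the coordinates of the maps $\Lambda_i$ and their pairwise sums and differences. Off the corresponding hyperplanes, the terms with $p_i=1$ or $\infty$ are locally linear. The other terms satisfy the hypothesis of the lemma by (8), provided that $\varepsilon\le p_i-1$.

The main step is to eliminate the variable $q$ from $Q_\varepsilon$, at the price of decreasing $\varepsilon$.

**Lemma 4.** *Let $\mathcal L$ be a set of $N$ nonzero linear forms on $E_{n+m}$ that includes the coordinates of $q$, and put $\varepsilon'=(1+1/\varepsilon)^{-N-1}$. There are a nonempty finite set $\mathcal M$ of nonzero linear forms on $E_n$ and a constant $\lambda_1$ with the following property. If $z=[g,q]$ and no form of $\mathcal M$ vanishes at $g$, then each $d\in E_n$ can be completed to a direction $e=[d,r]$, admissible at $z$, with*
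$$Q_\varepsilon(\mathcal L;z,e)\le\lambda_1\,Q_{\varepsilon'}(\mathcal M;g,d).$$

*Proof.* Call $I\subset\mathcal L$ a basis if the forms $\ell(0,\cdot)$, $\ell\in I$, are a basis of the dual of $E_m$. For each basis $I$ and each $\ell\in\mathcal L$ there is a unique expansion
$$\ell(g,q)=k(g)+\sum_{\ell'\in I}c_{\ell'}\,\ell'(g,q).\tag{11}$$
Let $\mathcal M$ consist of all the nonzero forms $k$ obtained in this way, together with the first coordinate of $g$.

Fix $z$ and $d$, and write $Q'=Q_{\varepsilon'}(\mathcal M;g,d)$. The sign $\lesssim$ will hide factors depending only on $\mathcal L$ and $\varepsilon$.

*Step 1.* Let $X$ be the set of positive numbers among $|\ell(z)|$, $\ell\in\mathcal L$, and $|k(g)|$, $k\in\mathcal M$. Call the numbers $|k(g)|$ *marked*. If $a<a'$ are consecutive marked numbers, write the elements of $X\cap[a,a']$ as
$$a\,(a'/a)^{\tau_j},\qquad0=\tau_0<\dots<\tau_J=1,\quad J\le N+1 .$$
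For some $j$ we have
$$\tau_{j+1}+\varepsilon'\ge(1+1/\varepsilon)(\tau_j+\varepsilon'),$$
since otherwise $1+\varepsilon'<(1+1/\varepsilon)^J\varepsilon'\le1$. For this $j$, the corresponding consecutive elements $s'<t'$ of $X$ satisfy
$$\rho_\varepsilon(s',t')=a\,(a'/a)^{\tau_j-\varepsilon(\tau_{j+1}-\tau_j)}\le\rho_{\varepsilon'}(a,a').\tag{12}$$

Cut $X$ between $s'$ and $t'$, once for each pair $a<a'$. Each of the resulting groups contains exactly one marked number $a$. Choose $k_a\in\mathcal M$ with $|k_a(g)|=a$, and define a function $\theta$ on $X$ by setting $\theta=k_a(d)/k_a(g)$ throughout that group.

For $s<t$ in $X$, the difference $\theta(t)-\theta(s)$ is a sum of at most $|\mathcal M|$ jumps. Each occurs at a cut with $s\le s'<t'\le t$, so that $\rho_\varepsilon(s,t)\le\rho_\varepsilon(s',t')$. By (12) and the definition of $Q'$,
$$\rho_\varepsilon(s,t)\,(\theta(s)-\theta(t))^2\lesssim Q'\qquad\forall s,t\in X.\tag{13}$$
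Since $\varepsilon\le1$, we have $t^2\lesssim s\,\rho_\varepsilon(s,t)$ whenever $t\lesssim s$. Thus
$$t^2(\theta(t)-\theta(s))^2\lesssim s\,Q'\qquad\text{if }t\lesssim s.\tag{14}$$
If $k\in\mathcal M$ and $a=|k(g)|$, the term of $Q'$ belonging to the pair $k$, $k_a$ gives
$$(k(d)-\theta(a)k(g))^2\le a\,Q'.\tag{15}$$

*Step 2.* Choose a basis $I$ greedily. Go through $\mathcal L$ in order of nondecreasing $|\ell(z)|$, and keep $\ell$ if $\ell(0,\cdot)$ is independent of the restrictions of the forms already kept. Then in (11), $c_{\ell'}\ne0$ implies $|\ell'(z)|\le|\ell(z)|$. Determine $r$ from the equations
$$\ell'(e)=\theta(|\ell'(z)|)\,\ell'(z),\qquad\ell'\in I,$$
where the right-hand side means $0$ if $\ell'(z)=0$.

Suppose that $\ell(z)=0$. All the forms $\ell'$ occurring in (11) then vanish at $z$. Hence $k(g)=0$, and $k$ is the zero form by the assumption on $g$. Therefore $\ell(e)=0$, and $e$ is admissible.

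Suppose now that $s=|\ell(z)|>0$. By (11),
$$\ell(e)-\theta(s)\ell(z)=[k(d)-\theta(s)k(g)]+\sum_{\ell'\in I,\ \ell'(z)\ne0}c_{\ell'}\,\ell'(z)\,[\theta(|\ell'(z)|)-\theta(s)].$$
By (14), the square of each term of the sum is $\lesssim sQ'$. If $k\ne0$, then $a=|k(g)|\lesssim s$ by (11), and the first bracket equals
$$[k(d)-\theta(a)k(g)]+k(g)\,[\theta(a)-\theta(s)].$$
Its square is $\lesssim sQ'$ by (15) and (14). Consequently
$$|\ell(z)|\left(\frac{\ell(e)}{\ell(z)}-\theta(|\ell(z)|)\right)^2\lesssim Q'.$$
Since $\rho_\varepsilon(s,t)\le\min\{s,t\}$, this inequality and (13) bound every term of $Q_\varepsilon(\mathcal L;z,e)$. ∎

**Theorem 3.** *Let $B\in\mathcal N$, let the cone $T$ of Condition II be polyhedral, and let $K\subset D$ be compact. Then the sections $S(b)$, $b\in K$, are summands of one set $C\in\mathcal N$. Hence, under Condition I, $f$ is quasidifferentiable at $x_0$ and has a superdifferential in $\mathcal N$, whatever the subdifferential $A$.*

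*Proof.* Since $v=\sigma_{-B}$ and $-B\in\mathcal N$, (10) gives $\mathcal L$, $\varepsilon$, $\lambda$ with $\lambda W_\varepsilon(\mathcal L;\cdot)-v$ convex. Enlarging $\mathcal L$ only adds convex terms. So we may assume that $\mathcal L$ includes the coordinates of $q$ and the forms in a finite system of inequalities defining $T$. Take $\mathcal M$, $\varepsilon'$ and $\lambda_1$ from Lemma 4.

For $b\in K$ and $0<\delta\le1$ put
$$v_\delta(g,q)=v(g,q)+\delta\|q\|_1-(b,q),\qquad V^\delta(g)=\min_{q\in T(g)}v_\delta(g,q).$$
The minimum is attained, because $v_\delta(g,q)\ge V_b(g)+\delta\|q\|_1$ on $T(g)$. As in Lemma 1, $V^\delta$ is sublinear, with a Lipschitz constant independent of $b$ and $\delta$. Moreover, $(\lambda+1)W_\varepsilon(\mathcal L;\cdot)-v_\delta$ is convex.

Suppose that no form of $\mathcal M$ vanishes at $g$. Let $q$ be a minimizer, put $z=[g,q]$, and complete a given $d$ to $e$ by Lemma 4. Since $e$ is admissible, $z\pm\alpha e\in T$ for small $\alpha$. Using (9), we obtain
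$$\begin{aligned}V^\delta(g+\alpha d)+V^\delta(g-\alpha d)-2V^\delta(g)&\le v_\delta(z+\alpha e)+v_\delta(z-\alpha e)-2v_\delta(z)\\&\le(\lambda+1)\,\alpha^2Q_\varepsilon(\mathcal L;z,e)+o(\alpha^2)\\&\le(\lambda+1)\lambda_1\,\alpha^2Q_{\varepsilon'}(\mathcal M;g,d)+o(\alpha^2).\end{aligned}$$
By Lemma 3, $\lambda'W_{\varepsilon'}(\mathcal M;\cdot)-V^\delta$ is convex for some $\lambda'$ independent of $b$ and $\delta$. As $\delta\to+0$, $V^\delta$ decreases to $V_b$, so $\lambda'W_{\varepsilon'}(\mathcal M;\cdot)-V_b$ is convex. The symmetric set $C$ with support function $\lambda'W_{\varepsilon'}(\mathcal M;\cdot)$ is the one required. The last assertion follows from Theorem 2 with $K=\pi A$. ∎

*Remark 4.* Consider the locally Lipschitzian functions that are quasidifferentiable with a superdifferential in $\mathcal N$. By the rules in [2], this class is closed under addition, multiplication by nonnegative numbers, finite maxima and smooth substitution. It contains the functions (2), because a face of an $\ell_p$-ball is a polytope or the whole ball. By Theorem 3 and Remark 2, it is also closed under continual maxima, provided that (1) holds, $R(x_0)$ is finite, and Condition II holds with a polyhedral cone at each maximizer. We do not claim that it is the largest such class.

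*Remark 5.* Exponents other than $2$ cannot be avoided, even if one starts with Euclidean norms only. In fact, *$\mathcal N$ is the smallest class of convex compacts that contains a disc and is closed under sums, affine images, summands and sections by affine subspaces.*

Closure of $\mathcal N$ under sections follows from Theorem 3 with $T=E_{n+m}$. Conversely, any such class contains products of discs. So it contains the projection $Y_k$ of the set
$$\{[t_0,\dots,t_k]\mid t_{i-1}^2+(1-t_i)^2\le1,\ i=1,\dots,k\}$$
onto the plane of $[t_0,t_k]$. Near the origin, the boundary of $Y_k$ is the graph of the $k$-th iterate of $1-\sqrt{1-t^2}$, an analytic function with a zero of order $2^k$. Its radius of curvature is thus of exact order $|\omega|^{-1+1/(2^k-1)}$, where $\omega$ is the angle between the normal and the vertical.

By (8), the planar set with support function $\|\cdot\|_{1+\varepsilon}$ has a length measure with density $O(|\sin\omega\cos\omega|^{\varepsilon-1})$. If $2^k-1\ge1/\varepsilon$, Remark 3 shows that this set is a summand of a multiple of the sum of a disc and four rotated copies of $Y_k$. By (10), the class contains all of $\mathcal N$.

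## 5. CASE OF A PYRAMID

The minimum is absent from the operations in Remark 4, and it cannot be added. Let $B_0$ be a convex compact in a space of any dimension, and put $\psi(z)=\min_{w\in B_0}(w,z)$. Consider the functions
$$\phi(z)=u(z)+\min\{\ell(z),\psi(\Lambda z)\},\qquad z=[x,y],\tag{16}$$
where $u$ is sublinear and $\ell$, $\Lambda$ are linear.

**Theorem 4.** *If $B_0$ is a polytope, then every function (16) gives a quasidifferentiable $f$ under Conditions I and II with a polyhedral cone $T$. If $B_0$ is not a polytope, there is a function (16) on $E_2\times E_1$ for which*
$$f(x)=\max_{y\in[-1,1]}\phi(x,y)$$
*is not quasidifferentiable at $0$, although $R(0)=\{0\}$ and all the hypotheses of [1, Theorem 2] hold.*

*Proof.* In the first case $\phi$ has a polytope as a superdifferential at every point, and Theorem 3 applies.

For the second case we use Klee's theorem [12]: a convex compact is a polytope if all its two-dimensional projections are polygons. Thus $B_0$ has a planar affine image $B_1$ with infinitely many extreme points. Choose affine coordinates $[s,t]$ so that extreme points accumulate at the origin and $[0,1]\in\operatorname{int}B_1$. Over some interval $[-\eta,\eta]$, the lower boundary of $B_1$ is the graph of a convex Lipschitzian function $\chi$ with $\chi(0)=0$. After replacing $s$ by $-s$ if necessary, $\chi$ is not affine on any interval $[0,s]$, $s>0$.

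Let $T=E_3$, and let $B$ be the pyramid
$$B=\{\mu\,[1,t,s]\mid[s,t]\in B_1,\ 0\le\mu\le1\}.$$
Its base is $\Lambda^{\mathsf T}B_0+c$ for some linear map $\Lambda$ and some vector $c$. Hence
$$\min_{w\in B}(w,z)=(c,z)+\min\{-(c,z),\psi(\Lambda z)\},$$
and every function $\Phi$ of Lemma 2 has the form (16). Also, $K=[-\eta/2,\eta/2]$ lies in $\operatorname{int}D$.

For $0<\beta<\eta/2$, the boundary of $S(-\beta)$ contains the arc
$$w_2=w_1\,\chi(\beta/w_1),\qquad1/2\le w_1\le1,$$
of length at least $1/2$. Its one-sided slopes have the form $\chi(s)-s\chi'_\pm(s)$ with $s\in[\beta,2\beta]$. They are $O(\beta)$, and they are strictly negative because $\chi$ is not affine on $[0,s]$. The slopes of the arc therefore lie in a compact interval of negative numbers that tends to $0$ with $\beta$.

Choose $\beta_k\to0$ so that these intervals are disjoint. The length measures of the sets $S(-\beta_k)$ then give mass at least $1/2$ to pairwise disjoint sets of directions. They have no finite majorant, so (ii) fails by Remark 3. By Theorem 2, some $A$ with $\pi A\subset K$ gives a function $h_A$ that is not a difference of sublinear functions. Lemma 2 completes the proof. ∎

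**Example 1.** For a disc the failure can be made explicit. Put $b_k=4^{-k}$, $G=[-1,1]$ and
$$\phi(x,y)=\sup_{k\ge1}\,(b_ky-3b_k^2x_1)-\frac{x_2}4+\min\Big\{0,\ \tfrac12\Big(x_1+x_2-\sqrt{(x_1-x_2)^2+y^2}\Big)\Big\}.$$
The second entry of the minimum is the least eigenvalue of the symmetric matrix with diagonal $x_1,x_2$ and off-diagonal entry $y/2$. So at the origin one can take the truncated cone
$$B=\{w\mid w_1,w_2\ge0,\ \ w_1w_2\ge w_3^2,\ \ w_1+w_2\le1\}.$$
Here $\pi A=[0,1/4]$ and $D=[-1/2,1/2]$, so Lemma 2 applies. We get $h_A(1,t)=\sup_kr_k(t)$, where
$$r_k(t)=\min_{w\in S(b_k)}(w_1+tw_2)-3b_k^2-t/4 .$$
The points $[2b_k^2,1/2]$ and $[4b_k^2,1/4]$ belong to $S(b_k)$. Hence
$$r_k(t)\le\min\{t/4-b_k^2,\ b_k^2\}.$$
On the other hand, $r_k(0)\ge-3b_k^2$, and the inequality between the arithmetic and geometric means gives $r_k(16b_k^2)\ge b_k^2$. It follows that
$$h_A(1,0)=0,\qquad h_A(1,t)\ge\frac t{16}\ \text{ for }t=16b_k^2,\qquad h_A(1,t)\le\frac t{64}\ \text{ for }t=4b_k^2 .$$
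Thus $h_A$ has no derivative at $[1,0]$ in the direction $[0,1]$. It is therefore not a difference of sublinear functions, and $f$ is not quasidifferentiable at $0$. If the minimum in $\phi$ is replaced by its second entry, $f$ becomes quasidifferentiable at $0$ by Theorem 3.

**Example 2.** Smoothness and strict convexity of the superdifferential do not prevent failure. Let $T=E_3$ and
$$B=\Big\{w\ \Big|\ w_1<2,\ \ w_1^4+w_2^2+\frac{w_3^2}{2-w_1}\le1\Big\}.$$
This body is strictly convex and has a real-analytic boundary. At the point $[0,\sqrt{1-b^2/2}\,]$ of $S(b)$, the defining function has gradient $[b^2/4,2w_2]$ and Hessian $\operatorname{diag}(b^2/4,2)$ with respect to $[w_1,w_2]$. As $b\to0$, both the curvature and the angle $\omega$ between the normal and the vertical are asymptotic to $b^2/8$.

Near each small $\omega>0$, therefore, some section has a length measure with density greater than $1/(2\omega)$. This function is not integrable, so (ii) fails for $K=[-1,1]\subset\operatorname{int}D$. By Theorem 2 and Lemma 2, some subdifferential makes $f$ fail to be quasidifferentiable while all the hypotheses of [1, Theorem 2] hold.
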